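# THE APPROXIMABILITY OF KRYLOV SUBSPACE-PRESERVING GRAPH COARSENING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A coarsened graph can stand in for the original only if polynomial filters give nearly the same output on both. The Krylov approximation constant measures the worst case of this transfer error over filters of degree at most $K$, and k-means on the propagated features minimizes it up to a factor $O(\sqrt K)$. We ask whether an efficient algorithm can improve the order of this factor, and prove that none can unless P = NP. For every sufficiently large fixed $K$ and every constant $\beta$, it is NP-hard to decide whether $k$ supernodes achieve error $O(1/\sqrt K)$ or even $\beta k$ supernodes leave an error above an absolute constant. This holds on connected, unweighted, regular graphs of bounded degree. The factor $\sqrt K$ remains necessary when the filter coefficients may be refitted. We then consider all filters with bounded frequency response, a class that does not depend on a polynomial basis. For this class, k-means on Chebyshev-propagated features is an $O(K)$-approximation, and this order is again optimal. The approximation thresholds are therefore $\Theta(\sqrt K)$ and $\Theta(K)$.

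## 1 INTRODUCTION

Graph coarsening lowers the cost of training a graph neural network by replacing groups of nodes with supernodes (Loukas, 2019; Huang et al., 2021). Its guarantees usually bound the propagation error of a given partition by a simpler quantity, which an algorithm then tries to make small (Joly & Keriven, 2024; Joly et al., 2026). Such a bound does not say how the resulting partition compares with the best one.

Anonymous (2027) obtain a comparison of this kind. They define the *Krylov approximation constant* of a partition as the largest transfer error of a degree-$K$ filter with bounded monomial coefficients. They prove that a minimizer of the k-means cost of $[X,SX,\dots,S^KX]$ is within a factor $\sqrt{K+1}$ of the optimal partition. Since k-means has constant-factor algorithms (Ahmadian et al., 2017), this gives an $O(\sqrt K)$-approximation in polynomial time.

The factor could be an artifact of the objective. The k-means cost replaces a maximum over hops by a sum, and it never examines the coarse graph. An algorithm that evaluates the coarse propagation, or that may use ten times as many supernodes, might remove the dependence on $K$. The hardness of k-means does not exclude this, because it concerns a constant factor (Awasthi et al., 2015). To our knowledge, no lower bound that grows with $K$ was known (Appendix A).

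We show that the factor belongs to the problem. Our contributions are as follows:

- We prove that the Krylov approximation constant is NP-hard to approximate within $c\sqrt K$. The constant $c>0$ stays the same when the algorithm may use any constant multiple of the allowed number of supernodes (Section 3.1).
- We prove the same for the Hausdorff distance between the two sets of attainable outputs, which lets the coefficients differ between the graphs (Section 3.1).
- For filters with bounded frequency response, we give an $O(K)$-approximation and a matching lower bound. The bound of Anonymous (2027) loses a factor exponential in $K$ on this class (Section 3.1).
- We give a lower bound on the transfer error in terms of Dirichlet energy. It detects errors that projection residuals miss, and it drives our reduction from linear equations (Sections 3.2 and 3.3).

## 2 TECHNICAL BACKGROUND

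### 2.1 Graph notation

The input is an undirected graph on $n$ nodes, features $X\in\mathbb R^{n\times d}$, and a symmetric propagation operator $S$ with $\|S\|_2\le1$. Our algorithms accept any such $S$. Our hard instances use the GCN operator (Kipf & Welling, 2017), which on a regular graph averages over closed neighborhoods. We write $F(v)$ for row $v$ of a matrix $F$, and $\langle F,F'\rangle=\operatorname{tr}(F^\top F')$. With $L=I-S$, the *energy* of $F$ is $\|F\|_L^2=\langle F,LF\rangle$.

### 2.2 Graph coarsening

A *coarsening* $\mathcal P$ is a partition of the nodes into supernodes. Let $R$ average a signal over each supernode, and let $R^+$ copy each coarse value back to its nodes. Then $\Pi=R^+R$ is an orthogonal projector, and we put $\Pi^\perp=I-\Pi$. The coarse features are $RX$ and the coarse operator is $S_c=RSR^+$ (Joly & Keriven, 2024). With $\hat S=\Pi S\Pi$, we have $R^+S_c^\ell R=\hat S^\ell\Pi$ for all $\ell\ge0$.

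### 2.3 Polynomial filters and transfer error

A *filter* is a matrix polynomial $W(t)=\sum_{\ell=0}^KW_\ell t^\ell$ with $W_\ell\in\mathbb R^{d\times d}$. Its output is $W[S,X]=\sum_\ell S^\ell XW_\ell$, and its *transfer error* is

$$\mathcal T_{\mathcal P}(W)=\big\|W[S,X]-W[\hat S,\Pi X]\big\|_F .$$

**Definition 1.** Let $\mathcal W_1$ be the set of filters with $\sum_\ell\|W_\ell\|_2\le1$. Let $\mathcal W_\infty\supseteq\mathcal W_1$ be the set of filters with $\|W(t)\|_2\le1$ on $[-1,1]$. Define

$$\mathcal E^\star(\mathcal P)=\sup_{W\in\mathcal W_1}\mathcal T_{\mathcal P}(W),\qquad \mathcal E^\infty(\mathcal P)=\sup_{W\in\mathcal W_\infty}\mathcal T_{\mathcal P}(W).$$

Let $d_{\rm H}(\mathcal P)$ be the Hausdorff distance, in Frobenius norm, between $\{W[S,X]:W\in\mathcal W_1\}$ and $\{W[\hat S,\Pi X]:W\in\mathcal W_1\}$.

The Krylov approximation constant $\mathcal E^\star$ and the distance $d_{\rm H}$ are those of Anonymous (2027). Their objective is the k-means cost $\mathcal E(\mathcal P)=\sum_{\ell=0}^K\|\Pi^\perp S^\ell X\|_F^2$. Their Proposition 1, Theorem 1 and Corollary 1 give

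$$\mathcal E^\star=\max_{0\le\ell\le K}\|S^\ell X-\hat S^\ell\Pi X\|_F,\qquad \max\Big\{\|\Pi^\perp X\|_F,\sqrt{\tfrac{\mathcal E}{K+1}}\Big\}\le d_{\rm H}\le\mathcal E^\star\le\sqrt{\mathcal E}. \tag{1}$$

These relations are homogeneous in $X$, so they hold without normalization.

An *$(\alpha,\beta)$-approximation* for an error measure is a polynomial-time algorithm that receives $(S,X,k)$ and returns a coarsening with at most $\beta k$ supernodes. Its error must be at most $\alpha$ times the least error attainable with $k$ supernodes.

## 3 METHODOLOGY

Section 3.1 states the results, Section 3.2 relates transfer error to energy, and Section 3.3 builds the hard instances. The proofs are in Appendix B.

### 3.1 Approximation thresholds

**Theorem 1.** *There are absolute constants $c_1,c_2,K_0>0$ with the following property. Fix $K\ge K_0$ and $\beta\ge1$. Given a connected, unweighted, regular graph with its GCN operator, features $X$ and an integer $k$, it is NP-hard to distinguish between these cases.*

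- **Yes:** *some coarsening with $k$ supernodes has $\mathcal E^\infty\le c_1/\sqrt K$.*
- **No:** *every coarsening with at most $\beta k$ supernodes has $\mathcal E^\star\ge c_2$.*

*The degree of the graph depends only on $\beta$. The statement holds in each of two forms:*

(i) *with $\|X\|_F=1$;*

(ii) *with unnormalized features of dimension $d=4\max\{1,\lceil\log_2\beta\rceil\}+1$, and with the stronger conclusion $d_{\rm H}\ge c_2$ in the No case.*

For $\mathcal W_\infty$ we need a different objective, because the monomial coefficients of a bounded polynomial can be exponentially large. Let $T_\ell$ be the Chebyshev polynomials, and define

$$\mathcal Z_{\rm ch}=\big[X,\ \sqrt2\,T_1(S)X,\ \dots,\ \sqrt2\,T_K(S)X\big],\qquad \mathcal E_{\rm ch}(\mathcal P)=\|\Pi^\perp\mathcal Z_{\rm ch}\|_F^2 .$$

This is the k-means cost of the rows of $\mathcal Z_{\rm ch}$. Forming it takes $K$ propagations, as for the monomial objective.

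**Theorem 2.** *For every symmetric $S$ with $\|S\|_2\le1$, every $X$ and every coarsening,*

$$\mathcal E_{\rm ch}/(2K+1)\ \le\ (\mathcal E^\infty)^2\ \le\ (8\pi K+1)\,\mathcal E_{\rm ch}.$$

**Corollary 1.** *There is an absolute constant $c>0$ such that the following hold for all sufficiently large $K$ and all $\beta\ge1$.*

(i) *Both $\mathcal E^\star$ and $d_{\rm H}$ have an $(O(\sqrt K),1)$-approximation. Unless P = NP, neither has a $(c\sqrt K,\beta)$-approximation.*

(ii) *$\mathcal E^\infty$ has an $(O(K),1)$-approximation. Unless P = NP, it has no $(cK,\beta)$-approximation.*

### 3.2 Energy and transfer error

A lower bound through projection residuals cannot prove Theorem 1 on our instances, where small residuals are always available (Section 4). We use a different mechanism. A slowly decaying eigenvector decays too quickly on the coarse graph unless the partition approximates it well *in energy*.

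**Proposition 1.** *Let $S\Phi=\lambda\Phi$ with $\|\Phi\|_F=1$. Let $h$ be a positive odd integer with $0<1-\lambda\le1/(2h+1)$. Then every coarsening satisfies*

$$\lambda^h-\langle\Phi,\hat S^h\Phi\rangle\ \ge\ h\lambda^{h-1}\min_{U=\Pi U}\|U-\Phi\|_L^2 .$$

The left side is at most $\|S^h\Phi-\hat S^h\Pi\Phi\|_F$. Hence an unavoidable energy error of order $1/K$ becomes a constant transfer error after about $K$ hops.

### 3.3 The reduction

**Parameters.** Fix $\beta$ and put

$$p=2^{60},\qquad r=\max\{1,\lceil\log_2\beta\rceil\},\qquad D=2r,\qquad\Gamma=\mathbb Z_p^r .$$

Let $K\ge K_0:=p^3$, and let $N$ be a multiple of $p$ with $8\sqrt K\le N\le16\sqrt K$.

**Equations.** We reduce from systems of $m$ equations

$$x_{e,1}+x_{e,2}+x_{e,3}=b_e\qquad(e=1,\dots,m)$$

over $\Gamma$, each in three distinct variables. Let $\nu$ be the number of variables that occur. The *value* of a system is the largest fraction of its equations that one assignment satisfies.

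**Lemma 1.** *It is NP-hard to distinguish value at least $1-K^{-5}$ from value at most $2p^{-r}$. This remains true for systems that consist of $2D$ copies of one system on disjoint variables, and in which each variable occurs in at most a fraction $6/\nu$ of the equations.*

**Graph.** Put $Q_0=2^{D+2}K^5$ and $Q=mQ_0$. The nodes are the tuples

$$v=(u,z,i,s)\in\mathbb Z_Q\times\mathbb Z_N^D\times\{1,2,3\}\times\{\pm1\}.$$

We call $u$ the *slice*, $(u,z)$ the *site*, $i$ the *layer* and $s$ the *sign* of $v$. Two distinct nodes are adjacent when their sites differ by $0$ or $\pm1$ in every coordinate. The graph is connected and regular, with $n=6QN^D$. Its GCN operator is

$$S=M_Q\otimes M_N^{\otimes D}\otimes J,$$

where $M_q$ averages over three consecutive points of $\mathbb Z_q$ and $J$ averages over the six pairs $(i,s)$. The target size is

$$k=6\nu(2N)^D.$$

Since $\nu\le3m$, we have $k<n$.

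**Colors.** Give each equation a run of $Q_0$ consecutive slices, and let $e(u)$ be the equation of slice $u$. Write $z=pw+y$, with *box* $w\in\{0,\dots,N/p-1\}^D$ and *offset* $y\in\{0,\dots,p-1\}^D$. Splitting $z=(z',z'')$ into two halves, define maps to $\Gamma$ by

$$g_1(z)=z',\qquad g_2(z)=z'',\qquad g_3(z)=-z'-z''\pmod p .$$

Put $b_{e,1}=b_e$ and $b_{e,2}=b_{e,3}=0$. The *color* of $(u,z,i,s)$, with $e=e(u)$, is

$$\big(x_{e,i},\ w,\ g_i(z)+b_{e,i}\big).$$

It consists of a variable name, a box and a *residue* in $\Gamma$. At every site, the residues of the three layers sum to $b_e$.

**Features.** Define $\Phi\in\mathbb R^{n\times2D}$ by $\Phi(u,z,i,s)=\phi(z)$, where

$$\phi(z)=(nD)^{-1/2}\big(\cos(2\pi z_j/N),\ \sin(2\pi z_j/N)\big)_{j=1}^D .$$

Then $S\Phi=\lambda\Phi$, with

$$1-\lambda=\tfrac43\sin^2(\pi/N)\le\tfrac1{4K}. \tag{2}$$

Define $\Psi\in\mathbb R^{n\times2D}$ by letting column $j$ equal $n^{-1/2}$ on the slices of the $j$-th copy of the system, and $0$ elsewhere. Then

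$$\Phi^\top\Phi=\Psi^\top\Psi=I/(2D),\qquad\Phi^\top\Psi=0. \tag{3}$$

Number the colors $1,2,\dots$. For a node $v$ of sign $s$, let $Y(v)$ be $s\,n^{-1/2}$ times the one-hot vector of its color, and let $Y'(v)$ be $s$ times the number of its color. Both are odd in $s$, so $SY=0$ and $SY'=0$. The two forms of Theorem 1 use

$$X^{\rm(i)}=[\,\Phi,\ Y\,]/\sqrt2,\qquad X^{\rm(ii)}=[\,\Phi+\Psi,\ Y'\,].$$

Translating $\Phi$ by fewer than $p$ steps within a run changes it by a relative amount $O(1/\sqrt K)$ and keeps it an eigenvector there. The colors determine which translations allow different runs to share supernodes. A satisfied equation lets its three layers use the same translation.

**Proposition 2 (Completeness).** *If the value is at least $1-K^{-5}$, then some coarsening with $k$ supernodes has $\mathcal E^\infty\le3p/\sqrt K$ for both feature matrices.*

The converse has to cover arbitrary partitions. Call a coarsening *nearly monochromatic* if its supernodes can be given colors so that at most $n/100$ nodes differ in color from their supernode.

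**Proposition 3 (Soundness).** *Suppose the value is at most $2p^{-r}$. Then every nearly monochromatic coarsening with at most $\beta k$ supernodes satisfies*

$$\min_{U=\Pi U}\|U-\Phi\|_L^2\ >\ \frac1{6p^2N^2}.$$

## 4 ANALYSIS

Table 1 compares the results with what follows from Anonymous (2027).

*Table 1: Approximation factors in polynomial time. The lower bounds assume P ≠ NP and hold for every constant $\beta$.*

| Error measure | Previous upper bound | Threshold | Attained by k-means on |
|---|---|---|---|
| $\mathcal E^\star$ | $O(\sqrt K)$ | $\Theta(\sqrt K)$ | $[X,SX,\dots,S^KX]$ |
| $d_{\rm H}$ | $O(\sqrt K)$ | $\Theta(\sqrt K)$ | $[X,SX,\dots,S^KX]$ |
| $\mathcal E^\infty$ | $2^{O(K)}$ | $\Theta(K)$ | $\mathcal Z_{\rm ch}$ |

**Source of the hardness.** Small projection residuals are easy to obtain on our instances. Group the nodes by color and sign. This uses at most $2\nu(N/p)^Dp^r\le k$ supernodes, each inside one box. For $X=X^{\rm(i)}$ it gives $\|\Pi^\perp S^\ell X\|_F\le p/\sqrt K$ at every hop, in both the Yes and the No case. The hard task is to keep these residuals from accumulating under coarse propagation.

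**Few features.** The proof of Proposition 3 needs $p^r>4(36\beta\,2^{12r})^3$, and this is the only place where $\beta$ enters. We may therefore also take $r=1$ and $p=\lceil2^{60}\beta^3\rceil$. This gives Theorem 1(ii) with five features for every $\beta$, with constants that depend on $\beta$.

**Scope.** The hardness constants are very poor and we have not optimized them. The theorem determines the growth in $K$ and says nothing about small degrees such as $K=3$. It concerns the operator $S_c=RSR^+$, which on our graphs is the random-walk matrix of the usual weighted quotient with self-loops. It does not cover methods that also learn the coarse weights or the reduction matrix.

## 5 CONCLUSION

Up to absolute constants, k-means on propagated features has the best worst-case guarantee of any efficient algorithm for the Krylov approximation constant, unless P = NP. The same holds for all bounded filters once the features are propagated in the Chebyshev basis. Two questions remain open. The first is whether polynomially many additional supernodes, such as $k^2$, allow a smaller factor. The second is whether the thresholds change when supernodes must be connected.

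## AI USE STATEMENT

This paper, including its proofs, was produced by a large language model. The proofs have not been machine-checked.

# APPENDIX

## A EXTENDED BACKGROUND

### A.1 Related work

- **Coarsening guarantees.** The closest work is Anonymous (2027), to whom the upper bounds in Corollary 1(i) are due. Joly & Keriven (2024) and Joly et al. (2026) bound message-passing error by a restricted spectral approximation constant. Joly et al. (2025) optimize the reduction matrix for a fixed partition.
- **Complexity of aggregation.** Riondato et al. (2017) approximate the adjacency reconstruction error of a graph summary within a constant factor by clustering. Kiefer & Tang (2021) prove NP-hardness for approximate quotients of labeled Markov chains. Neither result concerns a factor that grows with the number of hops.
- **Energy.** It is classical in algebraic multigrid that piecewise-constant interpolation inflates the energy of smooth vectors (Vaněk et al., 1996). Fornace & Lindsey (2025) use resolvents to bound the error of compressed dynamics from above. Proposition 1 uses the standard Galerkin energy identity for a bound from below.
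- **Proof techniques.** Bandeira et al. (2014) encode linear constraints as the alignment of shifted signals. Splitting variables to balance occurrences follows Trevisan (2001), and decoding by a random choice from short lists is standard (Lund & Yannakakis, 1994). Chebyshev expansions are used to control accumulated errors in the analysis of the Lanczos method (Musco et al., 2018).

### A.2 Results used without proof

Besides (1), we use the following.

**Håstad's theorem** (Håstad, 2001, Theorem 5.9, in the gap form established by its proof). Fix a nontrivial finite abelian group $\Gamma$ and $\varepsilon>0$. Given a list of equations $x+y+z=b$ over $\Gamma$, each in three distinct variables, it is NP-hard to distinguish value at least $1-\varepsilon$ from value at most $1/|\Gamma|+\varepsilon$.

**The Markov and Bernstein inequalities** (Borwein & Erdélyi, 1995). Let $f$ be a real polynomial of degree at most $K$ with $|f|\le1$ on $[-1,1]$. Then $f$ is $K^2$-Lipschitz on $[-1,1]$, and $\varphi\mapsto f(\cos\varphi)$ is $K$-Lipschitz. Applying this to $a^\top W(t)b$ for unit vectors $a,b$ gives the same bounds in spectral norm for every $W\in\mathcal W_\infty$.

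## B PROOFS

**Notation.** For a given coarsening, $q_1,q_2,\dots$ is an orthonormal basis of $\operatorname{range}(\Pi)$ with $\hat Sq_j=\theta_jq_j$. Each $\theta_j$ lies in $[-1,1]$.

### B.1 Proof of Proposition 1

Put $\mu=1-\lambda$ and $\kappa=2h\mu/\lambda$. The hypothesis gives $0<\kappa\le1$. Define

$$\omega_j=\|q_j^\top\Phi\|_2^2,\qquad\eta_j=\frac{2\mu}{\mu+1-\theta_j}>0,\qquad U=\sum_j\eta_j\,q_jq_j^\top\Phi .$$

Then $U=\Pi U$ and $\sum_j\omega_j\le1$. The matrix $B=\mu I+L$ satisfies $B\Phi=2\mu\Phi$ and $\Pi BU=2\mu\Pi\Phi$. Hence $\langle U,BU\rangle=\langle U,B\Phi\rangle=2\mu\langle U,\Phi\rangle$, and

$$\|U-\Phi\|_L^2\le\langle U-\Phi,B(U-\Phi)\rangle=2\mu\Big(1-\sum_j\omega_j\eta_j\Big). \tag{4}$$

We claim that $(\theta_j/\lambda)^h\le1-\kappa+\kappa\eta_j$. If $\theta_j<0$, the left side is negative because $h$ is odd, and the right side is positive. If $\theta_j\ge0$, the identity $1-1/\eta_j=(\theta_j-\lambda)/(2\mu)$ gives

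$$(\theta_j/\lambda)^h\le e^{h(\theta_j-\lambda)/\lambda}=e^{\kappa(1-1/\eta_j)}\le\eta_j^\kappa\le1-\kappa+\kappa\eta_j .$$

The last two steps use $1-1/\eta\le\log\eta$ and the concavity of $\eta^\kappa$. Summing with weights $\omega_j$ and applying (4),

$$\langle\Phi,\hat S^h\Phi\rangle=\sum_j\omega_j\theta_j^h\le\lambda^h\Big(1-\kappa+\kappa\sum_j\omega_j\eta_j\Big)\le\lambda^h-h\lambda^{h-1}\|U-\Phi\|_L^2 .\qquad\square$$

### B.2 Proof of Lemma 1

Apply Håstad's theorem with $\varepsilon=\min\{K^{-5},p^{-r}\}$, and let the resulting system have $m_0$ equations. For each variable $x$, let $n_x$ be the least power of two that is at least the number of occurrences of $x$. Put $n_*=\max_xn_x\le2m_0$.

Replace $x$ by variables $(x,j)$ with $j\in\mathbb Z_{n_x}$. Replace equation $e$ by the $n_*^3$ equations

$$\sum_{i=1}^3\big(x_{e,i},\ j_i\bmod n_{x_{e,i}}\big)=b_e,\qquad(j_1,j_2,j_3)\in\mathbb Z_{n_*}^3 .$$

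The value does not decrease, since all variables $(x,j)$ can be given the value of $x$. Conversely, take an assignment of the new system and give each $x$ the value of an independent uniform $(x,j)$. The expected satisfied fraction is unchanged, so the value does not increase.

The new system has $\nu=\sum_xn_x\le6m_0$ variables. Each occurs in at most a fraction $1/m_0\le6/\nu$ of the equations. Taking $2D$ disjoint copies preserves both the value and this property. $\square$

### B.3 Proof of Proposition 2

**Lemma 2.** *Let $W\in\mathcal W_\infty$, and put $\operatorname{err}(Z)=\|W[S,Z]-W[\hat S,\Pi Z]\|_F$. Then $\operatorname{err}(Z)\le2\|Z\|_F$. If $\Pi Z=Z$, then also $\operatorname{err}(Z)\le2K^2\|(S-tI)Z\|_F$ for every $t\in[-1,1]$.*

*Proof.* Let $B$ be symmetric with $\|B\|_2\le1$. If $Bq=\theta q$, then $q^\top W[B,Z]=q^\top ZW(\theta)$. Summing squares over an orthonormal eigenbasis, and using the Markov inequality for the second bound, gives

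$$\|W[B,Z]\|_F\le\|Z\|_F,\qquad\|W[B,Z]-ZW(t)\|_F\le K^2\|(B-tI)Z\|_F .$$

Apply these with $B=S$ and $B=\hat S$. When $\Pi Z=Z$, we have $(\hat S-tI)Z=\Pi(S-tI)Z$. $\square$

Let $\sigma$ be an assignment satisfying a fraction at least $1-K^{-5}$ of the equations. Choose $t_{e,i}\in\{0,\dots,p-1\}^D$ with

$$g_i(t_{e,i})=b_{e,i}-\sigma(x_{e,i}).$$

If $\sigma$ satisfies $e$, the three right sides sum to zero. Since $(g_1,g_2)$ maps onto $\Gamma^2$ and $g_3=-g_1-g_2$, we can then take $t_{e,1}=t_{e,2}=t_{e,3}$, and we do so.

Group the nodes $(u,pw+y,i,s)$ by the label

$$\big(x_{e,i},\ i,\ s,\ w,\ y+t_{e,i}\big),\qquad e=e(u),$$

where the last sum is taken in $\{0,\dots,2p-1\}^D$. There are at most $6\nu(N/p)^D(2p)^D=k$ labels. Split groups arbitrarily until there are exactly $k$ supernodes.

The label determines the color, because the residue equals $g_i(y+t_{e,i})+\sigma(x_{e,i})$. Its variable determines the copy of the system. Hence $Y$, $Y'$ and $\Psi$ are constant on supernodes. So is the translated matrix

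$$\Phi'(u,z,i,s)=\phi\big(z+t_{e(u),i}\big),$$

which satisfies $\|\Phi'-\Phi\|_F\le2\pi p/N\le p/\sqrt K$.

Call a slice *exceptional* if it lies at an end of its run or its equation is violated. At most a fraction $2/Q_0+K^{-5}\le3K^{-5}$ of the slices are exceptional. On all other slices, $(S-\lambda I)\Phi'$ vanishes. Every row of this matrix has norm at most $2n^{-1/2}$. The same reasoning applies to $(S-I)\Psi$, so

$$\|(S-\lambda I)\Phi'\|_F\le4K^{-5/2},\qquad\|(S-I)\Psi\|_F\le4K^{-5/2}. \tag{5}$$

The bound for $\Psi$ involves only the ends of runs, so it holds for every system.

After padding with zero columns, $X^{\rm(ii)}$ is the sum of $\Phi-\Phi'$, $\Phi'$, $\Psi$ and $Y'$. Apply the first bound of Lemma 2 to $\Phi-\Phi'$. Apply the second to the other three terms, with $t=\lambda$, $1$ and $0$ respectively. This gives

$$\operatorname{err}(X^{\rm(ii)})\le\frac{2p+8+8+0}{\sqrt K}\le\frac{3p}{\sqrt K}.$$

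The same argument, without $\Psi$ and with $Y$ in place of $Y'$, covers $X^{\rm(i)}$. $\square$

### B.4 Proof of Proposition 3

A *cell* is the set of all nodes with a given slice and box. Let $\Pi_0$ average over cells. The constant in the next lemma does not depend on $D$, which is why $c_2$ does not depend on $\beta$.

**Lemma 3.** *Every matrix $F$ with $n$ rows satisfies $\|F-\Pi_0F\|_F^2\le2p^2\|F\|_L^2$.*

*Proof.* Let $L_N$ be the combinatorial Laplacian of the cycle $\mathbb Z_N$, so that $M_N=I-L_N/3$. Its spectrum lies in $[0,4]$, where $|1-t/3|\le1-t/6$. Thus the operator absolute value satisfies $|M_N|\preceq I-L_N/6$.

Let $E$ average over the consecutive intervals of length $p$. Deleting the edges between intervals leaves paths on $p$ nodes, whose spectral gap is $4\sin^2(\pi/2p)\ge4/p^2$. Hence $L_N\succeq4p^{-2}(I-E)$. With $\gamma=1/(2p^2)$, we obtain $|M_N|\preceq I-\gamma(I-E)$.

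Tensor products preserve order between positive semidefinite matrices, so

$$S\preceq|S|\preceq I\otimes\big(I-\gamma(I-E)\big)^{\otimes D}\otimes J .$$

The right side is the identity on the range of $\Pi_0=I\otimes E^{\otimes D}\otimes J$. On the orthogonal complement its eigenvalues are at most $1-\gamma$. Therefore $L\succeq\gamma(I-\Pi_0)$. $\square$

Fix a coloring of the supernodes with at most $n/100$ mismatched nodes. Suppose that $U=\Pi U$ and that $F=U-\Phi$ has $\|F\|_L^2\le1/(6p^2N^2)$. We construct an assignment of value greater than $2p^{-r}$.

*Step 1: local coordinates.* For each box $w$, define a linear map $\Lambda_w:\mathbb R^{2D}\to\mathbb R^D$. Its $j$-th output is the inner product of the $j$-th pair of inputs with

$$\frac{N\sqrt{nD}}{2\pi}\big(-\sin(2\pi pw_j/N),\ \cos(2\pi pw_j/N)\big).$$

Then $\|\Lambda_w\|_2=N\sqrt{nD}/(2\pi)$. The $j$-th coordinate of $\Lambda_w\phi(pw+y)$ is $\frac N{2\pi}\sin(2\pi y_j/N)$, which differs from $y_j$ by at most $7p^3/N^2\le1$. Thus

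$$\|\Lambda_w\phi(pw+y)-y\|_2\le\sqrt D. \tag{6}$$

For a supernode $C$ whose color has box $w$, let $\xi(C)\in\mathbb Z^D$ be a nearest integer vector to $\Lambda_wU(C)$, where $U(C)$ is the common row of $U$ on $C$. For a cell $(u,w)$, let $\tau_{u,w}\in\mathbb Z^D$ be a nearest integer vector to the image under $\Lambda_w$ of the common row of $\Pi_0F$ on that cell.

*Step 2: most sites are aligned.* Let $w(v)$ be the box of node $v$. By Lemma 3,

$$\frac1n\sum_v\big\|\Lambda_{w(v)}(F-\Pi_0F)(v)\big\|_2^2\le\frac{N^2D}{4\pi^2}\cdot2p^2\|F\|_L^2\le\frac D{100}.$$

Call a node *bad* if its term in this sum exceeds $D$, or if its color differs from that of its supernode. At most a fraction $0.02$ of the nodes are bad. Call a site *good* if none of its six nodes is bad. At least a fraction $0.88$ of the sites are good.

Let $v$ be a node at a good site $(u,pw+y)$, and let $C$ be its supernode. Apply $\Lambda_w$ to

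$$U(C)=\phi(pw+y)+(\Pi_0F)(v)+(F-\Pi_0F)(v).$$

The first term is within $\sqrt D$ of $y$ by (6), and the last has norm at most $\sqrt D$. The two roundings contribute at most $\sqrt D/2$ each. Hence

$$\xi(C)-y-\tau_{u,w}\in\mathcal B:=\{\zeta\in\mathbb Z^D:\|\zeta\|_2\le3\sqrt D\}. \tag{7}$$

Vectors in $\mathcal B$ have $\ell_1$ norm at most $3D$, so $|\mathcal B|\le2^D\binom{4D}D\le2^{5D}$.

*Step 3: short lists.* For a variable $x$, a box $w$ and $a\in\mathbb Z_p^D$, define $\mathcal L_x(w,a)$ as the set of supernodes $C$ such that

- the color of $C$ has variable $x$ and box $w$, and
- $\xi(C)-a$ is congruent modulo $p$ to an element of $\mathcal B$.

There are $N^D$ pairs $(w,a)$, and each supernode is listed for at most $2^{5D}$ of them. Choose $u$, $w$ and $a$ independently and uniformly. A given variable occurs in $e(u)$ with probability at most $6/\nu$, so

$$\mathbb E\sum_{i=1}^3\big|\mathcal L_{x_{e(u),i}}(w,a)\big|\le\frac6\nu\cdot\frac{\beta k\,2^{5D}}{N^D}=36\beta\,2^{6D}=:H.$$

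With probability at least $2/3$ the sum is at most $3H$. In that case the product of the three list sizes is at most $H^3$.

*Step 4: decoding.* Given $(w,a)$, choose independently for each variable $x$ a uniform member of $\mathcal L_x(w,a)$, and assign to $x$ the residue of its color. If the list is empty, assign $0$. This assignment does not depend on $u$.

Let $y$ be the offset congruent to $a-\tau_{u,w}$ modulo $p$. The site $(u,pw+y)$ is uniformly distributed. With probability at least $2/3-0.12>1/2$, it is good and the product of the list sizes is at most $H^3$.

On this event, let $C_i$ be the supernode of $(u,pw+y,i,+1)$. It has the color of that node, and by (7) it belongs to the list of $x_{e(u),i}$. The three variables are distinct, so $C_1,C_2,C_3$ are all chosen with probability at least $H^{-3}$. Their residues sum to $b_{e(u)}$, so the equation is then satisfied.

Since $\beta\le2^r$ and $D=2r$, we have $H\le2^{19r}$. The expected fraction of satisfied equations is therefore at least

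$$\tfrac12H^{-3}\ge2^{-58r}>2p^{-r},$$

a contradiction. $\square$

### B.5 Proof of Theorem 1

For fixed $K$ and $\beta$ we have $n=O(m)$, and the instance has polynomial size. Proposition 2 gives the Yes case.

For the No case, let $h$ be the odd number in $\{K-1,K\}$, and put

$$\Delta(\mathcal P)=\lambda^h-\langle\Phi,\hat S^h\Phi\rangle,\qquad c_0=\frac1{4096\,p^2}.$$

By (2), Proposition 1 applies and $\lambda^{h-1}\ge3/4$. Combine it with Proposition 3 and $N^2\le256K$. Every nearly monochromatic coarsening with at most $\beta k$ supernodes then has

$$\Delta(\mathcal P)\ge\frac K2\cdot\frac34\cdot\frac1{1536\,p^2K}=c_0. \tag{8}$$

*Form (i).* Give each supernode the color whose coordinate in $\Pi Y$ has the largest absolute value. A row of $\Pi Y$ has $\ell_1$ norm at most $n^{-1/2}$, so each of its other coordinates has absolute value at most $n^{-1/2}/2$. Every mismatched node therefore contributes at least $1/(4n)$ to $\|\Pi^\perp Y\|_F^2$. By (1), the mismatched fraction is at most

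$$4\|\Pi^\perp Y\|_F^2\le8\|\Pi^\perp X^{\rm(i)}\|_F^2\le8(\mathcal E^\star)^2 .$$

Thus either $\mathcal E^\star>1/30$, or the coarsening is nearly monochromatic. In the second case, (1) and (8) give $\mathcal E^\star\ge\Delta(\mathcal P)/\sqrt2\ge c_0/\sqrt2$.

*Form (ii).* Write $X=X^{\rm(ii)}$. If a supernode contains two colors, two of its values of $Y'$ differ by at least $1$. Then (1) gives $d_{\rm H}\ge1/\sqrt2$.

Otherwise all supernodes are monochromatic, so $\Pi\Psi=\Psi$. By (5) and telescoping, for all $\ell\le K$,

$$\|S^\ell\Psi-\Psi\|_F\le4K^{-3/2},\qquad\|\hat S^\ell\Psi-\Psi\|_F\le4K^{-3/2}.$$

We separate the two output sets with the matrix $\Theta=[\,\Psi-\Phi,\ 0\,]$, which has norm $\sqrt2$.

Let $W\in\mathcal W_1$, and let $W'_\ell$ be the leading $2D\times2D$ block of $W_\ell$. The column $Y'$ is odd in $s$, so it is orthogonal to the columns of $S^\ell\Theta$. Using (3),

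$$\langle\Theta,S^\ell XW_\ell\rangle=(1-\lambda^\ell)\frac{\operatorname{tr}W_\ell'}{2D}+\langle S^\ell\Psi-\Psi,\Psi W'_\ell\rangle\le\big(1-\lambda^K+4K^{-3/2}\big)\|W_\ell\|_2 .$$

Every output on the original graph thus has inner product at most $1-\lambda^K+4K^{-3/2}$ with $\Theta$.

On the coarse graph, take $W(t)=t^hI$. The cross terms cancel because $\hat S$ is symmetric, so

$$\langle\Theta,\hat S^h\Pi X\rangle=\langle\Psi,\hat S^h\Psi\rangle-\langle\Phi,\hat S^h\Phi\rangle\ge1-4K^{-3/2}-\lambda^h+\Delta(\mathcal P).$$

Since $\lambda^h-\lambda^K\le1/(4K)$, subtracting gives

$$\sqrt2\,d_{\rm H}\ge\Delta(\mathcal P)-1/K. \tag{9}$$

This holds for every system and every coarsening with monochromatic supernodes. In the No case, (8) and $K\ge p^3$ give $d_{\rm H}\ge c_0/2$.

*Rational input.* Replace $X$ by a rational matrix within $1/K$ of it in Frobenius norm. In form (i), take a rational point of the unit sphere, obtained by stereographic projection. By the proof of Lemma 2, every filter output moves by at most $1/K$. Each error measure therefore changes by at most $2/K$. The theorem follows with $c_1=4p$ and $c_2=c_0/8$. $\square$

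### B.6 Proof of Theorem 2

Each $T_\ell(t)I$ with $\ell\le K$ lies in $\mathcal W_\infty$, and $\Pi^\perp$ annihilates every coarse output. Hence $\|\Pi^\perp T_\ell(S)X\|_F\le\mathcal E^\infty$. Summing squares gives the lower bound.

For the upper bound, let $F$ be a filter of degree at most $K$. Stack its coefficients in the basis $1,\sqrt2T_1,\dots,\sqrt2T_K$ into a matrix $C_F$. Then $F[S,X]=\mathcal Z_{\rm ch}C_F$, and orthonormality of this basis gives

$$\|C_F\|_2^2=\Big\|\frac1\pi\int_0^\pi F(\cos\varphi)^\top F(\cos\varphi)\,d\varphi\Big\|_2\le\frac1\pi\int_0^\pi\|F(\cos\varphi)\|_2^2\,d\varphi. \tag{10}$$

Fix $W\in\mathcal W_\infty$ and put $\Omega=W[S,X]-W[\hat S,\Pi X]$. By (10),

$$\|\Pi^\perp\Omega\|_F^2=\|\Pi^\perp\mathcal Z_{\rm ch}C_W\|_F^2\le\mathcal E_{\rm ch}.$$

To bound $\Pi\Omega$, let $a_j=(S-\theta_jI)q_j=\Pi^\perp Sq_j$. Since $S^2\preceq I$, the Gram matrix of the $a_j$ is at most $\operatorname{diag}(1-\theta_j^2)$. If $|\theta_j|=1$, then $Sq_j=\theta_jq_j$ and $q_j^\top\Omega=0$. For the other indices define

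$$\tilde a_j=\frac{a_j}{\sqrt{1-\theta_j^2}},\qquad F_j(t)=\sqrt{1-\theta_j^2}\;\frac{W(t)-W(\theta_j)}{t-\theta_j}.$$

The $\tilde a_j$ lie in the range of $\Pi^\perp$ and have Gram matrix at most $I$. Hence $\sum_j\|\tilde a_j^\top\mathcal Z_{\rm ch}\|_2^2\le\mathcal E_{\rm ch}$. Moreover,

$$q_j^\top\Omega=q_j^\top\big(W[S,X]-XW(\theta_j)\big)=\tilde a_j^\top F_j[S,X]=\tilde a_j^\top\mathcal Z_{\rm ch}C_{F_j}.$$

Write $\theta_j=\cos\vartheta$ with $\vartheta\in(0,\pi)$. For $\varphi\in[0,\pi]$, concavity of the sine gives

$$|\cos\varphi-\cos\vartheta|=2\sin\tfrac{\varphi+\vartheta}2\,\big|\sin\tfrac{\varphi-\vartheta}2\big|\ge\frac{|\varphi-\vartheta|\sin\vartheta}\pi .$$

The Bernstein inequality gives $\|W(\cos\varphi)-W(\cos\vartheta)\|_2\le\min\{K|\varphi-\vartheta|,2\}$. Thus $\|F_j(\cos\varphi)\|_2\le\pi\min\{K,2/|\varphi-\vartheta|\}$, and (10) yields

$$\|C_{F_j}\|_2^2\le\pi\int_{\mathbb R}\min\{K,2/|t|\}^2\,dt=8\pi K .$$

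Therefore $\|\Pi\Omega\|_F^2=\sum_j\|q_j^\top\Omega\|_2^2\le8\pi K\,\mathcal E_{\rm ch}$. Adding the two parts proves the upper bound. $\square$

### B.7 Proof of Corollary 1

*Algorithms.* Euclidean k-means has a polynomial-time $\rho$-approximation for an absolute constant $\rho$ (Ahmadian et al., 2017). Applied to $\mathcal E$, it gives the factor $\sqrt{\rho(K+1)}$ for $\mathcal E^\star$ and $d_{\rm H}$, by (1). Applied to $\mathcal E_{\rm ch}$, it gives the factor $\sqrt{\rho(2K+1)(8\pi K+1)}$ for $\mathcal E^\infty$, by Theorem 2.

*Hardness for $\mathcal E^\star$.* Let $c<c_2/c_1$. On a Yes instance of Theorem 1, a $(c\sqrt K,\beta)$-approximation returns a coarsening with $\mathcal E^\star<c_2$. No such coarsening exists on a No instance. The condition can be checked in polynomial time by (1).

*Hardness for $d_{\rm H}$.* On a Yes instance of form (ii), the returned coarsening has $d_{\rm H}<c_2$. Its supernodes are then monochromatic, and (9) gives $\Delta(\mathcal P)<c_0/2$. On a No instance, monochromatic supernodes force $\Delta(\mathcal P)\ge c_0$, by (8). Checking the colors and computing $\Delta(\mathcal P)$ to accuracy $c_0/8$ distinguishes the cases.

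*Hardness for $\mathcal E^\infty$.* We indicate the degree by a subscript. Let $Z$ be a sum of $\ell\ge1$ independent uniform signs. The Chebyshev recurrence gives $t^\ell=\mathbb E\,T_{|Z|}(t)$ (Sachdeva & Vishnoi, 2014). Discarding the terms with $|Z|>K$ leaves a polynomial of degree at most $K$ that is bounded by $1$ on $[-1,1]$. By Hoeffding's inequality, it is within $2e^{-K^2/(2\ell)}$ of $t^\ell$ there. For $\|X\|_F=1$ and any $K'\ge1$, it follows from (1) that

$$\mathcal E^\star_{K'}\le\mathcal E^\infty_K+4e^{-K^2/(2K')}.$$

Take $K'=\lfloor K^2/(2\log(8/c_2))\rfloor$, so that the last term is at most $c_2/2$. For large $K$ we have $K'\ge\max\{K,K_0\}$. Apply Theorem 1(i) with degree $K'$.

On a Yes instance, some coarsening with $k$ supernodes has

$$\mathcal E_K^\infty\le\mathcal E_{K'}^\infty\le c_1/\sqrt{K'}=O(1/K).$$

For a small enough absolute constant $c$, a $(cK,\beta)$-approximation therefore returns a coarsening with $\mathcal E^\infty_K<c_2/2$, and hence with $\mathcal E^\star_{K'}<c_2$. The last condition can be checked in polynomial time and is impossible on a No instance. $\square$
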